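# The Privacy Cost of Compressing a Diffusion Path Step by Step

Claude

*Autonomous unpublished manuscript*

## Abstract

Diffusion codecs make stochastic coding tractable by sending one denoising step at a time. By the chain rule, this split costs essentially no rate. DP-DiPP uses it to compress images under per-pixel differential privacy, and adds up the privacy budgets of the steps. We ask whether a better code could make privacy telescope as the rate does, so that losses which cancel along the path also cancel in the bitstream.

We show that it cannot, and we determine the price. For large images, the best pure privacy level of a rate-optimal step-by-step code is the worst-case *positive variation* of the privacy loss along the path. If the encoder may look ahead, it is the worst-case loss of a *suffix* of the path. Below the first threshold, we give an exact single-letter formula for the extra rate. As a consequence, lossless gradual release at levels $\beta_1<\dots<\beta_N$, compressed step by step at the optimal rate, costs $\beta_1+\dots+\beta_N$, as much as $N$ independent releases.

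## 1 Introduction

A stochastic code uses shared randomness to send one sample of a noisy channel at a cost close to the mutual information. General-purpose encoders take time exponential in that cost. DiffC (Theis et al., 2022) avoids the problem by revealing the sample along a diffusion path and coding each step separately. The rates of the steps add up to the rate of the path (Flamich & Gündüz, 2026).

Flamich, Güner, Liu and Gündüz (2026) turn this into a private image codec, DP-DiPP. Each step is a Laplace mechanism with per-pixel privacy level $\epsilon_t$. It is encoded with a step-limited form of the Poisson private representation (PPR; Liu et al., 2024). Composition then certifies the bitstream at level $2\alpha\sum_t\epsilon_t$, where $\alpha>1$ is the PPR parameter.

This sum grows as the schedule is refined. A natural remedy is to use a path whose privacy losses cancel, and such paths are well known. The decoder, however, sees more than the path: it also sees the candidates that the encoder passed over. We therefore ask how much of the cancellation survives compression.

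Let $\lambda_t$ be the privacy loss of one pixel at step $t$. The table gives the infimum of the privacy levels attainable at the mutual information rate. Suprema run over pairs of pixel values and over paths. The last column evaluates them for gradual release at levels $\beta_1<\dots<\beta_N$.

| Code | Optimal privacy level | Gradual release |
|---|---|---|
| One message for the whole path | $\epsilon_{\rm path}=\sup\sum_t\lambda_t$ | $\beta_N$ |
| Progressive, with lookahead | $\epsilon_{\rm suf}=\sup\max_s\sum_{t>s}\lambda_t$ | $\beta_{N-1}+\beta_N$ |
| Stepwise, as in DiffC | $\epsilon_{\rm var}=\sup\sum_t\max\{\lambda_t,0\}$ | $\beta_1+\dots+\beta_N$ |

A rate-optimal stepwise code thus pays for every rise of the privacy loss and gains nothing from its falls. To our knowledge, the best previous general guarantee for stepwise codes was $2\alpha\sum_t\epsilon_t$, and no lower bound separated the three rows.

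Our contributions are the following.

- In Section 3, we construct the *forest code*, an exact progressive code that works with any diffusion model as its proposal. It approaches each level in the table with overhead logarithmic in the number of pixels $d$.
- In Section 4, we prove that these levels are sharp. Going below them costs $\Omega(d)$ extra bits, even with approximate simulation. Under $(\epsilon,\delta)$-privacy, the cost is of order $\min\{d,\ln(1/\delta)\}$, up to an additive $O(\ln d)$.
- In Section 5, we determine the whole rate–privacy tradeoff of exact stepwise codes. It is the value of a linear program in $N$ variables.
- In Section 6, we apply the results to DP-DiPP, gradual release and masking diffusions.

### 1.1 Notation

Logarithms are natural, and the length $|S|$ of a bitstring is its number of bits times $\ln2$. We write $z^+=\max\{z,0\}$, $[N]=\{1,\dots,N\}$ and $Y_{\le t}=(Y_1,\dots,Y_t)$. Steps are numbered in the order they are sent. Pixel $i$ of an image $x$ is $x^{(i)}$, and $d_H$ is the Hamming distance. All spaces are standard Borel. Suprema over paths are essential suprema, and we discard null sets without comment.

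## 2 Background

### 2.1 Multi-Step Privacy Mechanisms

Images lie in $\mathcal X=\mathcal A^d$, where the pixel alphabet $\mathcal A$ has finite size $q\ge2$. A mechanism is *$(\epsilon,\delta)$-private* if $\mathbb P_x[E]\le e^\epsilon\mathbb P_{x'}[E]+\delta$ for all events $E$ whenever $d_H(x,x')=1$. We say *$\epsilon$-private* when $\delta=0$. The *loss* of an observation is its log-likelihood ratio under $x$ against $x'$.

**Definition 1 (Chain).** A chain is a sequence of kernels $p_t(\cdot\mid y_{<t},a)$, for $t\in[N]$ and $a\in\mathcal A$, whose step losses

$$\lambda_t(a,b)=\ln\frac{dp_t(\cdot\mid y_{<t},a)}{dp_t(\cdot\mid y_{<t},b)}(y_t)$$

are bounded. We put $\Lambda_t=\lambda_1+\dots+\lambda_t$, $\epsilon_t=\sup\lambda_t$ and $\epsilon_{\rm comp}=\sum_t\epsilon_t$. Running the chain independently on each pixel of $x$ gives a path $Y=(Y_1,\dots,Y_N)$ with law $P_x$. For images, $\lambda_t(x,x')$ is the sum of the pixel losses.

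We have $\epsilon_{\rm path}\le\epsilon_{\rm suf}\le\epsilon_{\rm var}\le\epsilon_{\rm comp}$. The gap between the two ends is closely related to the *compositionality* of Joseph et al. (2019). It is unbounded for the gradual release mechanisms of Koufogiannis et al. (2016) and Pan (2024).

### 2.2 Compressing a Single Release

Feldman and Talwar (2021) compress private mechanisms approximately by rejection sampling. Shah et al. (2022) use importance sampling, with privacy level $2\epsilon$ in general. PPR simulates any $\epsilon$-private mechanism exactly, at near-optimal length and with level $2\alpha\epsilon$ (Liu et al., 2024, Theorems 4.3 and 4.5). The factor has been reduced for particular mechanisms, namely Laplace noise (Shahmiri et al., 2024) and randomized response on sparse bit vectors (Bang & Lee, 2026). All of these works encode one release in one message.

### 2.3 Compressing a Path

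We treat the different architectures together by recording when the code restarts. Let $\Pi$ be a partition of $[N]$ into blocks $(t_{j-1},t_j]$, where $0=t_0<\dots<t_k=N$.

**Definition 2 ($\Pi$-code).** The common randomness consists of independent variables $Z_1,\dots,Z_N$, independent of the input. The variable $Z_t$ is constant unless step $t$ opens a block. The *transcript* after step $t$ is $F_t=(Z_{\le t},S_{\le t})$.

- At step $t$, the encoder draws $S_t\sim\pi_t(\cdot\mid x,F_{t-1},Z_t)$ from a prefix-free set determined by $(F_{t-1},Z_t)$.
- The decoder computes $Y_t$ from $F_t$.
- The code is *exact* if, for every $x$ and $j$, the outputs of block $j$ given $F_{t_{j-1}}$ have the law prescribed by $P_x(\cdot\mid Y_{\le t_{j-1}})$.
- The code is *$(\epsilon,\delta)$-private* if the mechanism $x\mapsto F_N$ is.

With singleton blocks we call the code *stepwise*. Each step is then a stochastic code for its own kernel, as in DiffC, although it may depend on the whole past. With one block we call the code *progressive*. The encoder may then plan the entire path before it sends anything. The first row of the table is the case $N=1$, obtained by merging all steps.

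For a random image $X$, the *redundancy* of a code is

$$\rho=\max_{t\in[N]}\big(\mathbb E|S_{\le t}|-I(X;Y_{\le t})\big).$$

We only consider codes with finite $\rho$. Put $h_t=H(S_t\mid X,F_{t-1},Z_t)$. Since $Z_t$ is independent of $(X,F_{t-1})$,

$$\mathbb E|S_t|\ \ge\ H(S_t\mid F_{t-1},Z_t)=h_t+I(X;F_t)-I(X;F_{t-1}).\tag{1}$$

Summing, and using that $F_t$ determines $Y_{\le t}$, we get for every $t$

$$\rho\ \ge\ I(X;F_t\mid Y_{\le t})+h_1+\dots+h_t.\tag{2}$$

## 3 The Forest Code

We first encode one block of $m$ steps. Let $Q$ be a proposal law for the block, such as a trained denoiser. Let $r_t(x)>0$ be the density of step $t$ under $P_x$ relative to $Q$, and put $u_t(x)=\ln r_t(x)$. Both are functions of $y_{\le t}$.

The number of bits spent on each step is visible to the decoder, so we treat it as part of the mechanism. A *level kernel* $\kappa(\ell\mid x,y)$ draws a vector $L\in\{0,1,2,\dots\}^m$ and satisfies

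$$r_1(x)\cdots r_t(x)\,\kappa(\ell\mid x,y)\ \le\ 2^{m+\ell_1+\dots+\ell_t}\qquad\text{for all }x,y,\ell\text{ and }t\in[m].\tag{3}$$

The construction uses tree codebooks from successive refinement (Equitz & Cover, 1991) and likelihood encoding (Cuff, 2013). It tests the codebook against every input and then corrects for the conditioning, as Bang and Lee (2026) do for a single report.

**Definition 3 (Forest code).** Fix a level kernel and $\gamma\in(0,1]$. For $j\ge1$, let $\xi_j=\gamma2^{-j-3}$. Let $K_j$ be the least power of two that is at least $20m^2\xi_j^{-2}\ln(2m|\mathcal X|/\xi_j)$.

1. The common randomness is a sequence of independent forests. For each vector $\ell$, forest $j$ has $2^mK_j$ trees of depth $m$, in which each node at depth $t-1$ has $2^{\ell_t}$ children. Each child gets an independent label from $Q$, conditional on the labels of its ancestors.
2. A node $v$ at depth $t$, with level vector $\ell$ and labels $y_{\le t}$, has weight
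$$\omega_x(v)=\frac{r_1(x)\cdots r_t(x)\;\mathbb E_{P_x}[\kappa(\ell\mid x,Y)\mid Y_{\le t}=y_{\le t}]}{K_j\,2^{m+\ell_1+\dots+\ell_t}}.$$
The forest is *good* if, for every $x$, its leaves have total weight in $[1-\xi_j,1+\xi_j]$. Let $g_j(\ell,y)$ be the probability that it is good when the labels leading to one leaf of level vector $\ell$ are fixed to $y$.
3. The encoder visits the forests in order and skips the bad ones. In a good forest it selects each leaf $v$ with probability $\omega_x(v)/(2g_j(\ell_v,y_v))$. With the remaining probability it moves on.
4. A header, sent with $S_1$, names the forest, the level vector and the tree. Each $S_t$ names the child taken at depth $t$, and the decoder outputs its label.

**Theorem 3.1.** *The forest code is well defined and has the following properties for all $x,x'$.*

1. ***Exactness:*** *The decoded pair $(Y,L)$ has law $P_x(dy)\kappa(\ell\mid x,y)$.*
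2. ***Privacy:*** *The loss of the transcript is within $\gamma$ of the loss of $(Y,L)$.*
3. ***Codelength:*** *Apart from the header, $S_t$ has $L_t$ bits. The header has expected length at most*
$$2\sum_t\ln(1+\mathbb EL_t)+O\big(m+\ln(1/\gamma)+\ln\ln(3|\mathcal X|)\big).$$

*Proof.* **Concentration.** We drop the index $j$ and show that $g\ge1-\xi$. Fix $x$ and the labels leading to one leaf. Let $\Omega_t$ be the total weight at depth $t$, so that $\Omega_0=1$.

Condition on all labels up to depth $t-1$. The weights at depth $t$ are then independent, and by (3) they lie in $[0,1/K]$. If no label were fixed, their sum would have mean $\Omega_{t-1}$. The fixed label moves this mean by at most $1/K\le\xi/(2m)$. If $\Omega_{t-1}\le1+\xi$, the variance is at most $2/K$, and Bernstein's inequality bounds the conditional probability of $|\Omega_t-\Omega_{t-1}|>\xi/m$ by

$$2e^{-K\xi^2/(20m^2)}\le\frac{\xi}{m|\mathcal X|}.$$

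A union bound over $t$ and $x$ proves the claim.

In a good forest, the selection probabilities therefore sum to a number between $\frac{1-\xi}2$ and $\frac{1+\xi}{2(1-\xi)}$. The probability of moving on lies in $[\frac12e^{-4\xi},\frac12e^{4\xi}]$. In particular, the encoder is well defined.

**Exactness.** The denominator of a leaf's weight is the number of leaves with its level vector. A visited forest thus yields $L=\ell$ and $Y\in E$ with probability

$$\int_E g(\ell,y)\,\frac{r_1(x)\cdots r_m(x)\,\kappa(\ell\mid x,y)}{2g(\ell,y)}\,Q(dy)=\frac12\int_E\kappa(\ell\mid x,y)\,P_x(dy).$$

Hence the index $J$ of the selected forest is geometric with mean $2$, and $(Y,L)$ has the stated law.

**Privacy.** The selected leaf contributes $\ln(\omega_x(v)/\omega_{x'}(v))$, which is the loss of $(Y,L)$. Goodness does not depend on the input, so the earlier forests contribute at most $\sum_j8\xi_j=\gamma$ in absolute value.

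**Codelength.** Send $J$ in unary, each $L_t+1$ in the Elias gamma code, and the tree in $m+\log_2K_J$ bits. The bound follows from Jensen's inequality and $\ln K_j=O(j+\ln(m/\gamma)+\ln\ln(3|\mathcal X|))$. ∎

It remains to choose the levels. Define

$$\epsilon_\Pi=\sup\ \sum_{j=1}^k\ \max_{t_{j-1}\le s\le t_j}\big(\Lambda_{t_j}-\Lambda_s\big).$$

This equals $\epsilon_{\rm suf}$ for one block and $\epsilon_{\rm var}$ for singleton blocks. We approach it with an asymmetric version of the $K$-norm mechanism (Hardt & Talwar, 2010).

**Theorem 3.2.** *Let $Q$ be a proposal for the whole path, equivalent to every $P_x$. Let $\mathrm{KL}_t(x)$ be the relative entropy of $Y_{\le t}$ under $P_x$ against $Q$. For all $\eta,\gamma\in(0,1]$ there is an exact $\Pi$-code with the following properties.*

1. ***Privacy:*** *It is $(\epsilon_\Pi+\eta\,\epsilon_{\rm comp}+\gamma)$-private.*
2. ***Codelength:*** *For all $x$ and $t$, with an absolute implied constant,*
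$$\mathbb E|S_{\le t}|\le\mathrm{KL}_t(x)+N\cdot O\Big(\frac1\eta+\ln\frac N\gamma+\ln\big(2+\mathrm{KL}_N(x)\big)+\ln\ln(3q^d)\Big).$$

*Proof.* **Levels.** Consider a block of $m$ steps, conditional on the path decoded so far. The function

$$\psi(z)=\eta\|z\|_1+\max_{0\le t\le m}(-z_1-\dots-z_t)$$

on $\mathbb R^m$ is subadditive and positively homogeneous. Draw $G$ with density proportional to $e^{-\psi}$, and put $L_t=\lceil(u_t(x)+G_t)/\ln2\rceil^+$.

On the nonnegative orthant $\psi(z)=\eta\|z\|_1$, so $\int e^{-\psi}\ge\eta^{-m}$. Therefore

$$\mathbb E\,e^{-G_1-\dots-G_t}\le\eta^m\int e^{-\eta\|z\|_1}dz=2^m.$$

If $L=\ell$, then $e^{-G_1-\dots-G_t}\ge r_1(x)\cdots r_t(x)\,2^{-\ell_1-\dots-\ell_t}$. Markov's inequality now gives (3). We encode each block with the resulting forest code, using the parameter $\gamma/N$.

**Privacy.** Let $\lambda=u(x)-u(x')$ be the vector of step losses in the block. By subadditivity, $\kappa(\ell\mid x,y)\le e^{\psi(\lambda)}\kappa(\ell\mid x',y)$. The loss of $(Y,L)$ on the block is thus at most

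$$\sum_t\lambda_t+\psi(\lambda)=\max_{0\le s\le m}\sum_{t>s}\lambda_t+\eta\|\lambda\|_1.$$

For neighbouring images, $\lambda$ is the loss vector of a single pixel. Sum over the blocks and apply Theorem 3.1.

**Codelength.** Differentiating $\int e^{-c\psi}=c^{-m}\int e^{-\psi}$ at $c=1$ gives $\mathbb E\psi(G)=m$. Hence $\mathbb E\|G\|_1\le m/\eta$. Also $\mathbb E(-u_t)^+\le\mathbb Ee^{-u_t}=1$, so

$$\mathbb EL_t\ln2\le\mathbb Eu_t(x)+1+\mathbb E|G_t|+\ln2.$$

The terms $\mathbb Eu_s(x)$ with $s\le t$ sum to $\mathrm{KL}_t(x)$, and Theorem 3.1 bounds the headers. ∎

## 4 Sharp Privacy Thresholds

Fix a chain, a partition $\Pi$ and a distribution $\mu$ of full support on $\mathcal A$. Let $X$ have $d\ge2$ independent pixels with law $\mu$. Write $\rho^\Pi_d(\epsilon,\delta)$ for the infimum of the redundancy over exact $(\epsilon,\delta)$-private $\Pi$-codes.

Step-limited codes are not exact, so we also define the *simulation error*

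$$\Delta=\sum_{j=1}^k\mathbb E\,D_{\rm KL}\Big[\text{law of block }j\text{ given }(X,F_{t_{j-1}})\ \Big\|\ \text{its law under }P_X(\cdot\mid Y_{\le t_{j-1}})\Big].$$

Exact codes have $\Delta=0$. If a density ratio is at most $B$, then relative entropy is at most $1+\ln B$ times total variation. So $\Delta=o(d)$ whenever each block has vanishing total variation error and density at most $e^{O(d)}$ times its target.

**Theorem 4.1.** *Let $\epsilon\ge0$. There are constants $c,C>0$, independent of $d$ and of $\delta\in[0,1)$, for which the following hold.*

1. ***Above the threshold:*** *If $\epsilon>\epsilon_\Pi$, then $\rho_d^\Pi(\epsilon,0)\le C\ln d$.*
2. ***Below the threshold:*** *If $\epsilon<\epsilon_\Pi$, then $\rho_d^\Pi(\epsilon,\delta)\ge c\min\{d,\ln(1/\delta)\}-C$.*
3. ***Approximate simulation:*** *If $\epsilon<\epsilon_\Pi$, then every $\epsilon$-private $\Pi$-code, exact or not, has $\rho+\Delta\ge cd$.*
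4. ***Matching upper bound:*** *If $\epsilon>\epsilon_{\rm path}$, then $\rho_d^\Pi(\epsilon,\delta)\le C\min\{d,\ln(1/\delta)\}+C\ln d$.*

For the lower bounds, we edit a few pixels after seeing their paths. The edited image explains some steps worse than the true image, and others better. On the former, it must predict the message less well. On the latter, it can gain at most the entropies $h_t$, which are small by (2). The two effects therefore cannot cancel.

*Proof.* **Above the threshold.** Apply Theorem 3.2 with small $\eta,\gamma$ and with $Q$ the marginal law of $Y$. Each step of $Q$ is a mixture of the corresponding steps of the laws $P_x$, so $|u_t|\le d\epsilon_t$. Moreover $\mathbb E\,\mathrm{KL}_t(X)=I(X;Y_{\le t})$. This proves item 1, and it does so for any law of $X$.

**The edited image.** Suppose $\epsilon<\epsilon_\Pi$. Then there are values $a\ne b$, cuts $s_j\in[t_{j-1},t_j]$ and a gap $\Gamma>0$ such that the set $E$ of one-pixel paths with

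$$\sum_j\big(\Lambda_{t_j}(a,b)-\Lambda_{s_j}(a,b)\big)\ge\epsilon+\Gamma$$

has positive probability under the chain. Call a pixel *eligible* if its value is $a$ and its decoded path lies in $E$. Let $p_0>0$ be the probability of this under the chain.

Put $n=\min\{d,\lfloor\ln(1/\delta)/(2+2\ln q+\epsilon)\rfloor\}$, with $n=d$ when $\delta=0$. Item 2 is trivial if $n=0$, so assume $n\ge1$. Form $X'$ by changing each eligible pixel among the first $n$ to $b$, independently with probability $\theta\le\frac12$. Define

$$h_t'=H(S_t\mid X',F_{t-1},Z_t),$$

$$A_t=H(X'\mid F_t)-H(X\mid F_t),\qquad B_t=H(X'\mid Y_{\le t})-H(X\mid Y_{\le t}).$$

**The privacy constraint.** We claim that

$$\sum_t(h'_t-h_t)\le\epsilon\,\mathbb E\,d_H(X,X')+3\cdot\mathbf 1[\delta>0].\tag{4}$$

Write $\pi(x)=\prod_t\pi_t(S_t\mid x,F_{t-1},Z_t)$. Then $\mathbb E[-\ln\pi(X)]=\sum_th_t$. Since cross-entropy dominates entropy, $\mathbb E[-\ln\pi(X')]\ge\sum_th_t'$. If $\delta=0$, then $\pi(x)\le e^{\epsilon d_H(x,x')}\pi(x')$ holds almost surely for all pairs at once, and (4) follows.

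If $\delta>0$, let $\mathcal N(x)$ be the set of $q^n$ images that agree with $x$ beyond pixel $n$. Put

$$\bar\pi(x')=\tfrac12\pi(x')+\tfrac12q^{-n}\sum_{x\in\mathcal N(x')}\pi(x).$$

This is the law of the encoder run on a randomized input. It factors into step kernels as $\pi$ does, so $\mathbb E[-\ln\bar\pi(X')]\ge\sum_th'_t$.

By group privacy, for each $x'\in\mathcal N(x)$, the event $\pi(x)>2e^{\epsilon d_H(x,x')}\pi(x')$ has probability at most $2ne^{n\epsilon}\delta$ under input $x$. Outside the union of these events, $\ln(\pi(X)/\bar\pi(X'))\le\epsilon d_H(X,X')+\ln4$. The same quantity is always at most $\ln(2q^n)$. Our choice of $n$ gives $2nq^ne^{n\epsilon}\delta\cdot n\ln q\le1$, which proves (4).

**The rate constraint.** Next we claim that

$$\sum_t(h'_t-h_t)\ge\sum_j(B_{t_j}-B_{s_j})-(k+1)\rho-k\Delta.\tag{5}$$

By the chain rule, $I(X';F_t)-I(X';F_{t-1})\ge H(S_t\mid F_{t-1},Z_t)-h'_t$. Comparing with (1) gives $h_t'-h_t\ge A_t-A_{t-1}$. We use this bound on the intervals $(s_j,t_j]$, and $h_t'\ge0$ at all other steps. With (2), we obtain

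$$\sum_t(h'_t-h_t)\ge\sum_j(A_{t_j}-A_{s_j})-\rho.$$

Now $A_t-B_t=I(X;F_t\mid Y_{\le t})-I(X';F_t\mid Y_{\le t})$. By (2), $A_t\le B_t+\rho$ for every $t$. Since $X'$ is generated from $(X,Y)$, we also have

$$I(X';F_t\mid Y_{\le t})\le I(X;F_t\mid Y_{\le t})+I(Y_{>t};F_t\mid X,Y_{\le t}).$$

The last term is at most the expected relative entropy between the law of $Y_{>t}$ given $(X,F_t)$ and $P_X(\cdot\mid Y_{\le t})$. If $t$ ends a block, this is at most $\Delta$ by the chain rule and convexity. Hence $A_{t_j}\ge B_{t_j}-\Delta$, and (5) follows.

**Below the threshold.** For an exact code, the triples $(X^{(i)},Y^{(i)},X'^{(i)})$ are independent. Let $\chi_t$ be the relative entropy of the law of $(X'^{(1)},Y^{(1)}_{\le t})$ against that of $(X^{(1)},Y^{(1)}_{\le t})$. Write the conditional entropy of $X'^{(1)}$ as its cross-entropy against the posterior of $X^{(1)}$, minus $\chi_t$. By Bayes' rule,

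$$\frac{B_t}n=\theta\,\mathbb E\Big[\mathbf 1[\text{pixel 1 is eligible}]\Big(\Lambda_t(a,b)+\ln\frac{\mu(a)}{\mu(b)}\Big)\Big]-\chi_t.$$

The sequence $\chi_t$ is nonnegative and nondecreasing, so $\sum_j(\chi_{t_j}-\chi_{s_j})\le\chi_N$. For $t=N$, the density ratio of the two laws is $1-\theta$ on $\{a\}\times E$. It is $1+\theta e^{\Lambda_N(a,b)}\mu(a)/\mu(b)$ on $\{b\}\times E$, and $1$ elsewhere. Bounding relative entropy by the chi-squared divergence gives

$$\chi_N\le C_0p_0\theta^2,\qquad C_0=1+e^{\epsilon_{\rm path}}\mu(a)/\mu(b).$$

Also $\mathbb E\,d_H(X,X')=np_0\theta$. With $\theta=\min\{\frac12,\Gamma/(2C_0)\}$, we get

$$\sum_j(B_{t_j}-B_{s_j})-\epsilon\,\mathbb E\,d_H(X,X')\ \ge\ np_0(\theta\Gamma-C_0\theta^2)\ \ge\ \tfrac12np_0\theta\Gamma.\tag{6}$$

Together, (4), (5) and (6) prove item 2.

**Approximate simulation.** Here $n=d$. The law of $(X,Y,X')$ has relative entropy at most $\Delta$ against its law for an exact code, which is a product over pixels. By superadditivity and Pinsker's inequality, the total variation distances between the one-pixel marginals sum to at most $\sqrt{d\Delta/2}$.

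Each entropy in $B_t$ is a cross-entropy against the corresponding posterior for an exact code, minus a term in $[0,\Delta]$. The logarithm of that posterior is a sum of bounded one-pixel functions, because $\theta\le\frac12$. The distance $d_H(X,X')$ is also such a sum. So the left side of (6) changes by $O(\Delta+\sqrt{d\Delta})$. Now (4) and (5) give $\rho+\Delta+\sqrt{d\Delta}=\Omega(d)$, which proves item 3.

**Matching upper bound.** An exact stepwise code is also an exact $\Pi$-code, so we apply Theorem 3.1 to each step with $m=1$. Let $Q$ be the marginal law of $Y$. Choose $\eta,\gamma$ so that $\epsilon'=\epsilon_{\rm path}+\eta\epsilon_{\rm comp}$ satisfies $\epsilon'+N\gamma\le\epsilon$.

The constant levels $L_t=\lceil d\epsilon_t/\ln2\rceil$ satisfy (3) and reveal nothing. They give an $\epsilon$-private code of length $O(d)$.

For $\delta>0$, let the $G_t$ be independent Laplace variables with scale $1/\eta$ and mean $(\epsilon+\ln(N/\delta))/\eta$. The levels $L_t=\lceil(u_t(x)+G_t^+)/\ln2\rceil^+$ satisfy (3), and they give redundancy $O(\ln(1/\delta)+\ln d)$. With $G_t$ in place of $G_t^+$, the pair $(Y,L)$ would be $\epsilon'$-private. The two versions differ with probability at most $e^{-\epsilon}\delta/2$, so $(Y,L)$ is $(\epsilon',\delta)$-private.

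This means that $\mathbb E(1-e^{\epsilon'-\text{loss}})^+\le\delta$ for all neighbours. The loss of the transcript exceeds that of $(Y,L)$ by at most $N\gamma$, so the transcript is $(\epsilon,\delta)$-private. ∎

## 5 The Rate–Privacy Tradeoff of Stepwise Codes

Between $\epsilon_{\rm path}$ and $\epsilon_{\rm var}$, a stepwise code needs a positive extra rate. We now compute it. At each step, the transcript may leak more than the decoded path, but only by an amount that the worst possible future leaves unspent.

**Definition 4 (Slack).** Let $\epsilon\ge\epsilon_{\rm path}$. Let $M_t(a,b)$ be the conditional essential supremum of $\Lambda_N(a,b)$ given $y_{\le t}$. Give each directed edge $a\to b$ on $\mathcal A$ the length $\epsilon-M_t(a,b)\ge0$. The *slack* $w_t(a,b)$ is the resulting shortest-path distance, and $w_t(x,x')$ is its sum over pixels. For $T\subseteq[N]$, define

$$f_\epsilon(T)=\mathbb E\max_{a_1,\dots,a_N\in\mathcal A}\Big[\sum_{t\in T}\lambda_t(a_t,a_{N+1})-\sum_{t=1}^Nw_t(a_{t+1},a_t)\Big].$$

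The expectation is over one pixel $a_{N+1}\sim\mu$ and its path. Finally, let

$$\rho^*(\epsilon)=\min\Big\{\sum_{t=1}^Nz_t\ :\ \sum_{t\in T}z_t\ge f_\epsilon(T)\ \text{ for all }T\subseteq[N]\Big\}.$$

Taking every $a_t=a_{N+1}$ shows that $f_\epsilon\ge0$.

**Theorem 5.1.** *Let $\Pi$ consist of singletons and let $\epsilon>\epsilon_{\rm path}$.*

1. ***Converse:*** *For every $d$, every exact $\epsilon$-private stepwise code has $\rho\ge d\rho^*(\epsilon)$. This holds for any law of $X$ whose pixels have marginal $\mu$, independent or not.*
2. ***Achievability:*** *For independent pixels, $\rho_d^\Pi(\epsilon,0)/d\to\rho^*(\epsilon)$ as $d\to\infty$.*

The code in item 2 combines a Lipschitz envelope (McShane, 1934) with a noisy test of the distance to a bad set, in the manner of Dwork and Lei (2009).

*Proof.* **Converse.** Define the excess loss of step $t$ by

$$\zeta_t(x,x')=\ln\frac{\pi_t(S_t\mid x,F_{t-1},Z_t)}{\pi_t(S_t\mid x',F_{t-1},Z_t)}-\lambda_t(x,x').$$

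It is bounded by pure privacy, and $\zeta_t(x,x'')=\zeta_t(x,x')+\zeta_t(x',x'')$.

The pair $(F_t,Y_{>t})$ is a function of the transcript, so it is $\epsilon$-private. By exactness, its loss is $\sum_{s\le t}\zeta_s+\Lambda_N$. Suppose $x,x'$ differ in one pixel, with values $a,b$. Taking the essential supremum over the future given $F_t$ yields $\sum_{s\le t}\zeta_s(x,x')\le\epsilon-M_t(a,b)$. Adding along shortest paths gives

$$\sum_{s\le t}\zeta_s(x,x')\le w_t(x,x')\qquad\text{for all }x,x'.\tag{7}$$

Fix $T$ and let $x_{N+1}=X$. Choose images $x_1,\dots,x_N$, as functions of $(X,Y)$, that attain the maximum in Definition 4 at every pixel. Apply (7) to $(x_{t+1},x_t)$ and sum over $t$. The sum telescopes to

$$\sum_s\zeta_s(X,x_s)\le\sum_tw_t(x_{t+1},x_t).\tag{8}$$

For $s\in T$, probabilities are at most one, so $\mathbb E\zeta_s(X,x_s)\ge\mathbb E\lambda_s(x_s,X)-h_s$.

For $s\notin T$, fix an image $x'$. Given $F_{s-1}$, the likelihood ratio of $Y_s$ is the conditional expectation of the likelihood ratio of $(Z_s,S_s)$. By exactness, this says that

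$$\mathbb E\big[e^{-\zeta_s(X,x')}\mid X,F_{s-1},Y_s\big]=1.$$

Exactness also makes $Y_{>s}$ independent of $F_s$ given $(X,Y_{\le s})$, so we may add $Y_{>s}$ to the conditioning. Jensen's inequality gives $\mathbb E[\zeta_s(X,x')\mid X,Y]\ge0$ for every $x'$. Hence $\mathbb E\zeta_s(X,x_s)\ge0$.

Taking expectations in (8) now yields $\sum_{s\in T}h_s\ge df_\epsilon(T)$. So $(h_t/d)_t$ is feasible for the linear program, and (2) completes the converse.

**Construction.** Pick $\epsilon_0\in(\epsilon_{\rm path},\epsilon)$ and $\eta\in(0,1]$ with $\epsilon_0+(2N+1)\eta\le\epsilon$. Let $w_t$ be the slack at level $\epsilon_0$, and let $z$ solve the linear program at that level. Take $Q$ to be the marginal law of $Y$, so that $u_t(x)$ is a sum over pixels. Put $\tau_t=d(I_t+z_t+\eta)$, where $I_t=I(X^{(1)};Y^{(1)}_t\mid Y^{(1)}_{<t})$.

Set $D_0=0$ and define, as functions of $y_{\le t}$,

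$$D_t(x)=\max_{x'}\big[D_{t-1}(x')+(u_t(x')-\tau_t)^+-w_t(x,x')\big].$$

The choice $x'=x$ and the triangle inequality give, respectively,

$$D_t(x)\ge D_{t-1}(x)+(u_t(x)-\tau_t)^+,\qquad D_t(x')-D_t(x)\le w_t(x,x').\tag{9}$$

Let $R_t(x)$ be the Hamming distance from $x$ to the set $\{D_t>0\}$, or $d$ if that set is empty. Put

$$\sigma(r)=\frac{\eta e^{\eta r}}{1+\eta e^{\eta r}},\qquad v_t(x)=\sigma(R_t(x))\,e^{D_{t-1}(x)-D_t(x)}.$$

Step $t$ has a *short* level $\lceil\tau_t/\ln2\rceil$ and a *long* level that is larger by $\lceil d\epsilon_t/\ln2\rceil+1$. If all earlier levels were short, we choose the short level with probability $v_t(x)$. Otherwise we choose the long one. By (9), $r_t(x)v_t(x)\le e^{\tau_t}$. Since also $r_t(x)\le e^{d\epsilon_t}$, condition (3) holds. We encode each step with the forest code, using $\gamma=\eta$.

**Privacy.** Let $\Theta$ be the first step with a long level, or $N+1$ if there is none. With $v_{N+1}=0$,

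$$\mathbb P[\Theta=t\mid x,y]=e^{-D_{t-1}(x)}\,(1-v_t(x))\prod_{s<t}\sigma(R_s(x)).$$

Both $\ln\sigma$ and $\ln(1-\sigma)$ are $\eta$-Lipschitz, and each $R_s$ changes by at most one between neighbours. If $R_t(x)>0$, then $v_t(x)=\sigma(R_t(x))$. If $R_t(x)=0$, then $e^{-\eta}\le1-\sigma(0)\le1-v_t(x)\le1$. In both cases, $\ln(1-v_t)-\ln(1-\sigma(R_t))$ lies in $[0,\eta]$.

By (9), and with $w_0=0$, the loss of $(Y,\Theta)$ between neighbours on the event $\Theta=t$ is at most

$$\Lambda_N(x,x')+w_{t-1}(x,x')+(N+1)\eta\ \le\ \epsilon_0+(N+1)\eta.$$

Here we used $\Lambda_N\le M_{t-1}$ and $w_{t-1}\le\epsilon_0-M_{t-1}$. The forest codes add at most $N\eta$, so the transcript is $\epsilon$-private.

**Codelength.** Unrolling the recursion gives

$$D_N(x)=\max_{T\subseteq[N]}\Big[\sum_{i=1}^d\varphi_T(x^{(i)},y^{(i)})-\sum_{t\in T}\tau_t\Big].$$

Here $\varphi_T$ is the maximum in Definition 4 with $\lambda_t(a_t,a_{N+1})$ replaced by the one-pixel log-density $u_t(a_t)$. It is bounded and $\varphi_\emptyset=0$. Since $u_t(a_t)=u_t(a_{N+1})+\lambda_t(a_t,a_{N+1})$, its mean is $\sum_{t\in T}I_t+f_{\epsilon_0}(T)$.

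By the law of large numbers, with probability tending to one, every bracket with $T\neq\emptyset$ is at most $-\eta d/2$ at $x=X$. Changing one pixel moves a bracket by $O(1)$. On this event, $R_t(X)\ge R_N(X)=\Omega(d)$ for all $t$. Hence $\mathbb P[\Theta\le N]\to0$, and $\mathbb E|S_t|\le\tau_t+o(d)$.

The redundancy is therefore at most $d(\rho^*(\epsilon_0)+N\eta)+o(d)$. Shortest paths have fewer than $q$ edges, so $f_\epsilon(T)$ and $\rho^*(\epsilon)$ are Lipschitz in $\epsilon$. Letting $\eta\to0$ and $\epsilon_0\to\epsilon$ completes the proof. ∎

Taking $a_1=\dots=a_N=b$ in Definition 4 makes the bracket at least $\sum_{t\notin T}\lambda_t(a_{N+1},b)-\epsilon$. So $\rho^*(\epsilon)>0$ whenever $\epsilon<\epsilon_{\rm var}$. For exact stepwise codes, the threshold $\epsilon_{\rm var}$ therefore holds under arbitrary dependence between pixels.

## 6 Examples

### 6.1 The DP-DiPP Chain

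Each step of DP-DiPP adds independent Laplace noise to a linear combination of the pixel and the previous output. Subtracting the known term leaves $N$ independent Laplace releases of the pixel. For two opposite corners of the colour cube, all their losses are maximal at once with positive probability. Thus $\epsilon_{\rm path}=\epsilon_{\rm var}=\epsilon_{\rm comp}$.

Apply Theorem 3.2 with the learned denoiser as $Q$. It lowers the certificate from $2\alpha\epsilon_{\rm comp}$ to any level above $\epsilon_{\rm comp}$, a factor of almost four at the setting $\alpha=2$ of Flamich et al. (2026). No exact code goes below $\epsilon_{\rm comp}$, because the decoder recovers the path. Any further gain requires a different chain.

### 6.2 Gradual Release

Let $\mathcal A=\{0,1\}$ and $0<\beta_1<\dots<\beta_N$. Let $Y_N$ be randomized response at level $\beta_N$. Obtain $Y_{t-1}$ from $Y_t$ by an independent flip, chosen so that $Y_{t-1}$ is randomized response at level $\beta_{t-1}$ (Pan, 2024).

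Then $\Lambda_t=\pm\beta_t$, and every sign pattern has positive probability. Any sum $\sum_{t\in T}\lambda_t$ is a combination of the $\Lambda_t$ with coefficients in $\{-1,0,1\}$. For $T=\{N,N-2,\dots\}$, all coefficients are nonzero. Hence

$$\epsilon_{\rm path}=\beta_N,\qquad\epsilon_{\rm suf}=\beta_{N-1}+\beta_N,\qquad\epsilon_{\rm var}=\beta_1+\dots+\beta_N.$$

For $\beta_t=\beta t/N$, these are $\beta$, just under $2\beta$, and $\beta(N+1)/2$. Lookahead thus improves privacy by an unbounded factor.

For $N=2$, Pan observes that the second step alone has level $\beta_1+\beta_2$, and that this does not affect the privacy of the path. Theorem 5.1 gives its cost under compression. Let $\beta_2<\epsilon\le\beta_1+\beta_2$. Between distinct values, $w_1=\epsilon-\beta_2$ and $w_2=\epsilon-\Lambda_2$. Checking the four choices of $(a_1,a_2)$ gives $f_\epsilon(\{2\})=0$ and

$$\rho^*(\epsilon)=f_\epsilon(\{1\})=f_\epsilon(\{1,2\})=\frac{\beta_1+\beta_2-\epsilon}{1+e^{\beta_1}}.$$

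Take uniform bits and $(\beta_1,\beta_2)=(\frac12,1)$. The optimal total rate is about $0.111$ nats per pixel at $\epsilon=\frac32$. It rises linearly to about $0.300$ as $\epsilon$ falls to $1$.

### 6.3 Small Steps and Masking

One could also keep $\epsilon_{\rm path}$ bounded by stopping each pixel when its loss reaches a budget. If the steps are small, the stepwise threshold remains large.

**Proposition 6.1.** *Suppose $\epsilon_t\le s$ for all $t$, where $s>0$. For any two pixel values $a,b$ with path laws $p_a,p_b$, we have $\epsilon_{\rm var}\ge D_{\rm KL}[p_a\|p_b]/s$.*

*Proof.* The convex function $z+s(e^{-z}-1)/(e^s-1)$ vanishes at $-s$ and $0$, and is at most $s^2$ at $s$. It is therefore at most $sz^+$ on $[-s,s]$. Under $p_a$ we have $\mathbb Ee^{-\lambda_t(a,b)}=1$, so $\mathbb E\lambda_t\le s\,\mathbb E\lambda_t^+$. Sum over $t$. ∎

Under the diffusive scaling $s=O(N^{-1/2})$, any chain that conveys a fixed amount of information has $\epsilon_{\rm var}=\Omega(\sqrt N)$, however it is stopped.

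A masking diffusion behaves differently. Suppose each pixel is revealed once, at a random step independent of the data, through a $\beta$-private randomizer. At most one $\lambda_t$ is nonzero, so $\epsilon_{\rm var}\le\beta$ for every $N$.

## 7 Discussion and Future Directions

We determined the privacy cost of splitting a rate-optimal stochastic code into steps. For a DiffC-type codec under pure per-pixel privacy, the quantity to minimize when designing the chain is the positive variation $\epsilon_{\rm var}$.

Our results are information-theoretic. The forest code tests its codebook against every image, so it is not a practical encoder, and matching its guarantees efficiently is open. Our asymptotics fix the chain and let $d$ grow. The exact tradeoff is proved only for stepwise codes. For codes with lookahead, we know the threshold and the order of the extra rate below it, but not its constant.

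## Impact Statement

This work is theoretical. It shows that a privacy guarantee for a multi-step mechanism can fail by an unbounded factor for its compressed bitstream, so the bitstream needs its own analysis. Per-pixel guarantees also weaken in proportion to the number of pixels that a sensitive feature occupies.

## References

- Bang, J. and Lee, S. What the collector learns from compressed randomized response. arXiv:2612.26805, 2026.
- Cuff, P. Distributed channel synthesis. *IEEE Transactions on Information Theory*, 2013.
- Dwork, C. and Lei, J. Differential privacy and robust statistics. *STOC*, 2009.
- Equitz, W. H. R. and Cover, T. M. Successive refinement of information. *IEEE Transactions on Information Theory*, 1991.
- Feldman, V. and Talwar, K. Lossless compression of efficient private local randomizers. *ICML*, 2021.
- Flamich, G. and Gündüz, D. Data compression with stochastic codes. arXiv:2602.07635, 2026.
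- Flamich, G., Güner, Ö. S., Liu, Y., and Gündüz, D. Scalable differentially private data compression via diffusion and stochastic codes. arXiv:2607.03392, 2026.
- Hardt, M. and Talwar, K. On the geometry of differential privacy. *STOC*, 2010.
- Joseph, M., Mao, J., Neel, S., and Roth, A. The role of interactivity in local differential privacy. *FOCS*, 2019.
- Koufogiannis, F., Han, S., and Pappas, G. J. Gradual release of sensitive data under differential privacy. *Journal of Privacy and Confidentiality*, 2016.
- Liu, Y., Chen, W.-N., Özgür, A., and Li, C. T. Universal exact compression of differentially private mechanisms. *NeurIPS*, 2024.
- McShane, E. J. Extension of range of functions. *Bulletin of the American Mathematical Society*, 1934.
- Pan, M. Randomized response with gradual release of privacy budget. arXiv:2401.13952, 2024.
- Shah, A., Chen, W.-N., Ballé, J., Kairouz, P., and Theis, L. Optimal compression of locally differentially private mechanisms. *AISTATS*, 2022.
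- Shahmiri, A. M., Ling, C. W., and Li, C. T. Communication-efficient Laplace mechanism for differential privacy via random quantization. *ICASSP*, 2024.
- Theis, L., Salimans, T., Hoffman, M. D., and Mentzer, F. Lossy compression with Gaussian diffusion. arXiv:2206.08889, 2022.
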